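# A Short Proof of the Statistical-computational Gap in Multiple Gaussian Graph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even and Ganassali (2025) showed that $p$ correlated Gaussian graphs on $n$ nodes can be aligned at a correlation $\rho$ far below the one required by low-degree polynomials. We give a self-contained proof, about one page long, of their main theorem, the low-degree lower bound. It uses no cumulants. It rests on a single inequality: for small $\rho$, inner products of low-degree polynomials in two correlated graphs are almost the same as for independent graphs, even when one matched pair of nodes is revealed. We recover their theorem with its exact constants and extend it: polynomials of degree $D$ fail when $\rho=o(D^{-2})$, instead of $\rho=o(D^{-7})$. We also give short proofs of the informational thresholds.

## 1 INTRODUCTION

**Graph alignment.** Given several noisy copies of a graph, each with its own node labels, one wants to find which nodes correspond. For Gaussian edge weights, this is possible long before any known efficient algorithm succeeds. We look for the simplest rigorous account of this gap.

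**Set-up.** Let $n,p\ge2$, $E=\binom{[n]}2$ and $\rho\in[0,1]$. Draw independently uniform permutations $\pi^\star_1,\dots,\pi^\star_p\in\mathcal S_n$ and standard Gaussian vectors $H,Z_1,\dots,Z_p\in\mathbb R^E$. The observation is $G=(G_1,\dots,G_p)$, where
$$G_{je}=\sqrt\rho\,H_{\pi_j^\star(e)}+\sqrt{1-\rho}\,Z_{je}.$$
Writing $d(\sigma,\sigma')$ for the number of nodes at which two permutations differ, the loss is
$$\mathrm{err}(\pi,\pi^\star)=\min_{\psi\in\mathcal S_n}\frac1{np}\sum_{j=1}^p d(\psi\pi_j,\pi_j^\star).$$
*Perfect recovery* means that the loss is zero with probability tending to one. *Partial recovery* means that its expectation tends to zero.

**Related work.** The informational threshold was found by Ganassali (2022) and Wu, Xu and Yu (2022) for two graphs, and by Vassaux and Massoulié (2025) for fixed $p$. The polynomial-time algorithm of Ding and Li (2022) needs $\rho$ bounded away from zero.

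Even and Ganassali (2025), cited below as [EG], let $p$ grow and located the thresholds up to constants. Their analysis of maximum likelihood splits the score into three terms and controls each uniformly by peeling. This suggests a first question.

> *(Q1). Does one union bound suffice to analyze the maximum likelihood estimator?*

Their main result, Theorem 3.2 of [EG], is a computational barrier. Its proof imports the cumulant bound of Schramm and Wein (2022) and a cumulant reduction of Even, Giraud and Verzelen (2025). It then runs two inductions, on moments and on cumulants, and enumerates multigraphs by their numbers of nodes and edges. We know of no other proof.

> *(Q2). Can the computational barrier be proved directly, without cumulants?*

**The low-degree model of computation.** Here estimators are polynomials of degree at most $D$. Their failure for $D$ somewhat larger than the logarithm of the dimension is read as evidence of hardness. This reading is heuristic (see Mao, 2026), but the theorems below are unconditional.

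Lower bounds for estimation are usually harder than for testing, because polynomials must be measured in the $L^2$ norm of the planted law. Besides cumulants, one can use the dual certificates of Sohn and Wein (2025), or the almost orthonormal bases of Montanari and Wein (2025) and Carpentier et al. (2025). Li (2026) deduces hardness of estimation from testing bounds, conditionally on a low-degree conjecture.

**Our contribution.** We answer both questions affirmatively. For (Q1), Theorem 2.1 follows from one Chernoff bound and one union bound. For (Q2), Theorem 3.1 contains Theorem 3.2 of [EG] for all values of the parameters. Its proof needs only Burnside's lemma and the basic properties of Hermite polynomials.

**Main message.** When $D\sqrt\rho$ is small, the planted $L^2$ norm can simply be replaced by the standard Gaussian one. The estimation bound then amounts to minimizing a quadratic in one variable.

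**Outline of the paper.** Section 2 states the informational bounds and Section 3 the low-degree bound. Section 4 compares methods. The main theorem is proved in Appendix D, which is independent of Section 2 and of Appendices A–C.

**Notations.** We set $N=\binom n2$. Permutations act on edges by $\sigma(\{u,v\})=\{\sigma(u),\sigma(v)\}$. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the entrywise Euclidean inner product and norm. The tensor of all ordered partial derivatives of order $m$ of $f$ is $\nabla^mf$. The law of $G$ given $\pi^\star=\pi$ is $\mathbb P_\pi$.

## 2 INFORMATION BARRIERS FOR EXACT AND PARTIAL RECOVERY

In this section $n\ge4$, $\rho>0$ and $\lambda:=1+(p-1)\rho$.

### 2.1 The maximum likelihood estimator

Under $\mathbb P_\pi$, the covariance of $G$ is $\Sigma(\pi)=(1-\rho)I+p\rho B(\pi)$, where
$$B(\pi)_{je,j'e'}=\tfrac1p\mathbf 1\{\pi_j(e)=\pi_{j'}(e')\}$$
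is an orthogonal projection of rank $N$. So the spectrum of $\Sigma(\pi)$ does not depend on $\pi$, and its eigenvalues are $1-\rho$ and $\lambda$. For $\rho<1$,
$$\Sigma(\pi)^{-1}=\frac{(1-\rho+\lambda)I-\Sigma(\pi)}{(1-\rho)\lambda}.\tag{1}$$
As in [EG], the maximum likelihood estimator (MLE) therefore maximizes $G^T\Sigma(\pi)G$. We keep this definition when $\rho=1$.

Let $m(\pi,\pi')$ count the ordered pairs $((j,e),(j',e'))$ with $\pi_j(e)=\pi_{j'}(e')$ but $\pi'_j(e)\neq\pi'_{j'}(e')$. Since $|\Sigma(\pi)|=|\Sigma(\pi')|$, the matrix $\Delta=\Sigma(\pi)-\Sigma(\pi')$ satisfies
$$\tfrac12|\Delta|^2=\langle\Sigma(\pi),\Delta\rangle=\rho^2\,m(\pi,\pi').\tag{2}$$

### 2.2 Moderately small $p$: exact recovery

**Theorem 2.1.** *Conditionally on any value of $\pi^\star$, the probability that some maximizer $\widehat\pi$ has $\mathrm{err}(\widehat\pi,\pi^\star)\ne0$ is at most*
$$2n^2p\,\exp\Big(-\frac{np\rho^2}{64\lambda^2}\Big).$$

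Suppose $p\le1/\rho$ and $\rho\ge c_1\sqrt{\log (n)/(np)}$, with $c_1$ a large constant. Then $\lambda\le2$, and $p\le n$ because $1\le np\rho^2\le n/p$. The bound is thus at most $e^{-np\rho^2/512}$, which is Theorem 2.1 of [EG].

### 2.3 Larger $p$: partial recovery

For $p>1/\rho$ we use the two-stage estimator of [EG]. Compute the MLE of the first $p'=\lfloor1/\rho\rfloor$ graphs, taking $\widehat\pi_1=\mathrm{id}$ if $p'=1$. Form the average
$$\widehat G'_e=\frac1{p'}\sum_{j\le p'}G_{j\widehat\pi_j^{-1}(e)}.$$
For $j>p'$, let $\widehat\pi_j$ maximize $\sum_eG_{je}\widehat G'_{\sigma(e)}$ over $\sigma\in\mathcal S_n$.

**Theorem 2.2.** *If $p>1/\rho$, this estimator satisfies $\mathbb E[\mathrm{err}(\widehat\pi,\pi^\star)]\le4n^3e^{-n\rho/512}$.*

For $\rho\ge c_1\log(n)/n$ with $c_1$ large, the bound is at most $e^{-n\rho/1024}$, which is Theorem 2.2 of [EG]. Since $\mathbb P[\mathrm{err}\neq0]\le np\,\mathbb E[\mathrm{err}]$, recovery is perfect once $\rho\ge c_1\log(np)/n$.

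### 2.4 Informational lower bounds

**Theorem 2.3.** *Let $\rho<1$ and $\kappa=\frac{(p-1)\rho^2}{(1-\rho)\lambda}$. Every estimator satisfies*
$$\mathbb E[\mathrm{err}(\widehat\pi,\pi^\star)]\ge\frac12\Big(1-\frac{1+2n\kappa}{\log n}\Big),\qquad \mathbb P[\mathrm{err}(\widehat\pi,\pi^\star)\ne0]\ge1-\frac{1+2n\kappa}{\log((n-1)(p-1))}.$$

For $\rho\le1/2$ we have $\kappa\le2(\rho\wedge p\rho^2)$. In that range, the three theorems give the thresholds of [EG] for partial and perfect recovery, which are respectively of order
$$\frac{\log n}n\vee\sqrt{\frac{\log n}{np}}\qquad\text{and}\qquad\frac{\log (np)}n\vee\sqrt{\frac{\log (np)}{np}}.$$
The restriction on $\rho$ matters only for the second threshold, and only for exponentially large $p$. Some such restriction is implicit in [EG] and is necessary, since $\rho=1$ allows perfect recovery for every $p$.

## 3 LOW DEGREE LOWER BOUND

The target is the matrix $M^\star_{(u,j),(u',j')}=\mathbf 1\{\pi^\star_j(u)=\pi^\star_{j'}(u')\}$. Following [EG], let
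$$\mathrm{MMSE}_{\le D}=\inf_{\widehat M}\frac1{p(p-1)n^2}\,\mathbb E\,|\widehat M-M^\star|^2,$$
where the entries of $\widehat M$ are polynomials of degree at most $D$ in $G$. The constant estimator $\mathbb E[M^\star]$ has risk $\frac1n-\frac1{n^2}$.

**Theorem 3.1.** *If $\varepsilon:=10D\sqrt\rho<1$, then*
$$\mathrm{MMSE}_{\le D}\ge\frac1n-\frac1{n^2}-\frac{4\varepsilon^2}{(1-\varepsilon)\,n^2}.$$

Hence $\mathrm{MMSE}_{\le D}=\frac1n-\frac{1+o(1)}{n^2}$ whenever $\rho=o(D^{-2})$, uniformly in $p$. The original statement follows.

**Corollary 3.2** (Theorem 3.2 of [EG]). *If $D\le n-2$ and*
$$\zeta:=\frac{D^3\sqrt\rho}{1-\sqrt\rho}\sqrt{1+D/2}\;\frac2{\big(1-\frac{D+1}n\big)^2}<1,$$
*then*
$$\mathrm{MMSE}_{\le D}\ge\frac1n-\frac1{n^2}-\frac2{(n-1-D)^2}\,\zeta\,\frac{1+\zeta}{1-\zeta}.$$

*Proof.* Since $\mathbb E[G\mid\pi^\star]=0$, affine functions of $G$ are uncorrelated with $M^\star$. So $\mathrm{MMSE}_{\le D}=\frac1n-\frac1{n^2}$ for $D\le1$. For $D\ge2$ we have $\zeta\ge8\sqrt2\,D\sqrt\rho\ge\varepsilon$. Theorem 3.1 then applies, and
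$$\frac{4\varepsilon^2}{1-\varepsilon}\le\frac{4\zeta^2}{1-\zeta}\le2\zeta\,\frac{1+\zeta}{1-\zeta}.\qquad\square$$

**High-level proof strategy of Theorem 3.1.** As observed in [EG], it suffices to align one graph with the signal $H$. So let $r\in[0,1]$, let $\sigma$ be uniform on $\mathcal S_n$, and let $H,Z$ be standard Gaussian in $\mathbb R^E$, all three independent. Set
$$Y=(X,H),\qquad X_e=rH_{\sigma(e)}+\sqrt{1-r^2}\,Z_e.\tag{3}$$
We compare $Y$ with a standard Gaussian vector $W\in\mathbb R^{2N}$, that is, with two independent graphs. Write $\|f\|^2=\mathbb E[f(W)^2]$.

**Lemma 3.3.** *Suppose $\varepsilon:=10Dr<1$. For all nodes $u,v$ and all polynomials $f,g$ of degree at most $D$,*
$$\Big|\,\mathbb E\big[f(Y)g(Y)\,\big|\,\sigma(u)=v\big]-\mathbb E\big[f(W)g(W)\big]\Big|\le\varepsilon\,\|f\|\,\|g\|.$$
*By averaging over $v$, the same bound holds without the conditioning.*

With $g=1$, the lemma says that learning $\sigma(u)=v$ barely moves the mean of $f$. With $g=f$, it bounds the planted second moment of $f$ from below. The theorem needs only these two facts.

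## 4 DISCUSSION

**Comparison with earlier methods.** The closest approach is that of Carpentier et al. (2025), who also compare the planted second moment with an explicit quadratic form. They pass to invariant polynomials, build a corrected basis indexed by graphs, and estimate its Gram matrix. In their language, Lemma 3.3 says that the ordinary Hermite basis is already almost orthonormal in model (3). No Gram entry has to be computed.

The ingredients of the lemma are classical. The expansion (4) below is a form of Wick's formula. Step 2 of its proof is a version of the low-degree testing computation, which uses two independent copies of the latent variable (Kunisky, Wein and Bandeira, 2019). For graph matching, that computation counts unlabeled graphs (Mao, Wu, Xu and Yu, 2024; Ding, Du and Li, 2023). What we add is to apply it to a product $fg$, where the product rule costs only $4^k$ at order $k$.

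On the informational side, first-moment bounds appear for fixed $p$ in Ganassali (2022), Wu, Xu and Yu (2022) and Vassaux and Massoulié (2025). Appendix B follows the argument of [EG]. Appendix C uses their idea of applying Fano's inequality to transpositions, and shows that it also covers partial recovery. Ameen and Hajek (2026) prove related converses by revealing all but one alignment.

**Limitation.** We have not optimized constants, and we do not claim that $D^{-2}$ is the true scale of $\rho$ at which polynomials of degree $D$ start to succeed. As in [EG], a polylogarithmic factor separates the lower bound from the algorithm of Ding and Li (2022).

**Open questions.** Does the conclusion $\mathrm{MMSE}_{\le D}=\frac1n-\frac{1+o(1)}{n^2}$ hold for all $\rho=o(1/D)$? Does Lemma 3.3 have an analogue for correlated Erdős–Rényi graphs?

# Supplementary Material

## A Proof of Theorem 2.1

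Relabel the graphs so that $\pi^\star=\mathrm{id}$. Fix $\pi$ with $t:=np\cdot\mathrm{err}(\pi,\mathrm{id})\ge1$. Write $m=m(\mathrm{id},\pi)$, $\Sigma=\Sigma(\mathrm{id})$ and $\Delta=\Sigma-\Sigma(\pi)$. The tuple $\pi$ can be a maximizer only if $G^T\Delta G\le0$.

**Step 1: a Chernoff bound.** The variable $G^T\Delta G$ has the law of $\sum_i\mu_i\xi_i^2$, where the $\xi_i$ are independent standard Gaussians and the $\mu_i$ are the eigenvalues of $\Sigma^{1/2}\Delta\Sigma^{1/2}$. Both covariances lie between $0$ and $\lambda I$. Together with (2), this gives
$$\sum_i\mu_i=\rho^2m,\qquad\sum_i\mu_i^2\le2\lambda^2\rho^2m,\qquad|\mu_i|\le\lambda^2.$$
For $|z|\le1/4$ we have $\mathbb E\,e^{-z\xi_i^2}=(1+2z)^{-1/2}\le e^{-z+2z^2}$. Taking $z=\mu_i/(8\lambda^2)$ yields
$$\mathbb P_{\mathrm{id}}[G^T\Delta G\le0]\le\exp\Big(-\frac{\rho^2m}{16\lambda^2}\Big).$$

**Step 2: a union bound.** A permutation $\sigma$ that moves a node $u$ moves the $n-2$ edges $\{u,v\}$ with $v\notin\{u,\sigma(u)\}$. Each edge arises in this way at most twice. Applying this to $\sigma=\pi_{j'}^{-1}\pi_j$,
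$$m=\sum_{j,j'}\#\{e:\pi_j(e)\ne\pi_{j'}(e)\}\ge\frac{n-2}2\sum_{j'}\sum_jd(\pi_{j'}^{-1}\pi_j,\mathrm{id})\ge\frac{npt}4.$$
The last inequality takes $\psi=\pi_{j'}^{-1}$ in the definition of $\mathrm{err}$.

A global relabeling changes neither $t$ nor $\Sigma(\pi)$, so we may assume that $\pi$ moves exactly $t$ pairs $(j,u)$. There are at most $(n^2p)^t$ such tuples. With $q=n^2p\,e^{-np\rho^2/(64\lambda^2)}$, the failure probability is at most $1\wedge\sum_{t\ge1}q^t\le2q$. $\square$

## B Proof of Theorem 2.2

The bound is trivial unless $\rho\ge1/n$, so assume $p'\le n$. We have $1/2\le p'\rho\le1$. By Theorem 2.1, the first stage fails with probability at most $2n^3e^{-n\rho/512}$.

Let $G'$ be the average formed with the true permutations, rescaled to unit variance. For $j>p'$, the pair $(G',G_j)$ follows the two-graph model with permutations $(\mathrm{id},\pi_j^\star)$ and squared correlation
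$$\frac{p'\rho^2}{1+(p'-1)\rho}\ge\frac\rho4.$$
By Theorem 2.1, $\pi_j^\star$ is the only maximizer of $\sum_eG_{je}G'_{\sigma(e)}$, outside an event $\mathcal E_j$ of probability at most $4n^2e^{-n\rho/512}$.

If the first stage returns $(\psi\pi^\star_j)_{j\le p'}$, then $\widehat G'_e$ is a fixed positive multiple of $G'_{\psi^{-1}(e)}$. In that case $\widehat\pi_j=\psi\pi_j^\star$ outside $\mathcal E_j$. Therefore
$$\mathrm{err}(\widehat\pi,\pi^\star)\le\mathbf 1\{\text{the first stage fails}\}+\frac1p\sum_{j>p'}\mathbf 1_{\mathcal E_j},$$
and we take expectations. $\square$

## C Proof of Theorem 2.3

We use Fano's inequality in the following form. Let $s$ be uniform among $L\ge2$ values, and let the observation have law $P_s$, with $\mathrm{KL}(P_s,Q)\le K$ for some $Q$ and all $s$. Then no procedure finds $s$ with probability above $(1+K)/\log L$.

Let $\pi^{j,u,v}$ be the tuple $\pi$ with $\pi_j$ replaced by $\pi_j\circ(u\,v)$, where $(u\,u)=\mathrm{id}$. A transposition moves fewer than $2n$ edges, so $m(\pi,\pi^{j,u,v})\le4n(p-1)$. The two covariances have the same determinant and trace, so (1) and (2) give
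$$\mathrm{KL}(\mathbb P_{\pi^{j,u,v}},\mathbb P_\pi)=\tfrac12\big\langle\Sigma(\pi)^{-1},\Sigma(\pi^{j,u,v})-\Sigma(\pi)\big\rangle=\frac{\rho^2\,m(\pi,\pi^{j,u,v})}{2(1-\rho)\lambda}\le2n\kappa.$$
If $\pi$ is uniform and independent of $(j,u,v)$, then $\pi^\star=\pi^{j,u,v}$ is uniform. We generate $\pi^\star$ in this way and apply Fano's inequality conditionally on $\pi$.

**Step 1: partial recovery.** Fix $u$ and $j\ne j'$, and let $v$ be uniform on $[n]$. The node $(\pi^\star_{j'})^{-1}\pi_j^\star(u)=\pi_{j'}^{-1}\pi_j(v)$ determines $v$. So it equals $\widehat\pi_{j'}^{-1}\widehat\pi_j(u)$ with probability at most $\delta=(1+2n\kappa)/\log n$.

Sum over $u$, and let $\psi$ attain the minimum in $\mathrm{err}(\widehat\pi,\pi^\star)$. Since $d$ is invariant under left and right multiplication, the triangle inequality gives
$$n(1-\delta)\le\mathbb E\,d\big(\widehat\pi_{j'}^{-1}\widehat\pi_j,(\pi^\star_{j'})^{-1}\pi^\star_j\big)\le\mathbb E\big[d(\psi\widehat\pi_j,\pi_j^\star)+d(\psi\widehat\pi_{j'},\pi^\star_{j'})\big].$$
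The average of the right-hand side over $j\ne j'$ is $2n\,\mathbb E[\mathrm{err}(\widehat\pi,\pi^\star)]$.

**Step 2: perfect recovery.** Take $u=1$, and $(j,v)$ uniform on $\{2,\dots,p\}\times\{2,\dots,n\}$. The resulting tuples are distinct and share their first coordinate, so no two differ by a global relabeling. An estimator with zero error thus identifies $(j,v)$, and Fano's inequality gives the second bound. $\square$

## D Proof of Theorem 3.1

### D.1 From Lemma 3.3 to the theorem

It suffices to bound the risk of each of the $p(p-1)n^2$ entries $((u,j),(u',j'))$ with $j\ne j'$. Fix one, and condition on $(\pi_\ell^\star,Z_\ell)_{\ell\ne j}$.

The pair $Y=(G_j,H)$ is independent of these variables and follows (3), with $r=\sqrt\rho$ and $\sigma=\pi_j^\star$. Every other graph is now an affine function of $H$. So the estimator is a polynomial of degree at most $D$ in $Y$, which we write as $\frac1n+f(Y)$. The target is $x=\mathbf 1\{\sigma(u)=v\}$, where $v=\pi_{j'}^\star(u')$ is fixed.

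By Lemma 3.3 with $g=1$, both $\mathbb E[f(Y)\mid x=1]$ and $\mathbb E[f(Y)]$ lie within $\varepsilon\|f\|$ of $\mathbb E[f(W)]$. With $g=f$, the lemma gives $\mathbb E[f(Y)^2]\ge(1-\varepsilon)\|f\|^2$. Hence
$$\begin{aligned}\mathbb E\Big[\Big(\tfrac1n+f(Y)-x\Big)^2\Big]&=\mathrm{Var}(x)-\frac2n\Big(\mathbb E[f(Y)\mid x=1]-\mathbb E[f(Y)]\Big)+\mathbb E[f(Y)^2]\\&\ge\frac1n-\frac1{n^2}-\frac{4\varepsilon}n\|f\|+(1-\varepsilon)\|f\|^2\\&\ge\frac1n-\frac1{n^2}-\frac{4\varepsilon^2}{(1-\varepsilon)n^2}.\end{aligned}$$
Averaging over the conditioning proves the theorem. $\square$

### D.2 Proof of Lemma 3.3

By symmetry take $u=1$. Write $\mathbb E'$ for expectation given $\sigma(1)=v$.

**Step 1: expansion in the covariance.** Given $\sigma$, the vector $Y$ is centered Gaussian with covariance $I+S_\sigma$, where
$$S_\sigma=r\begin{pmatrix}0&P_\sigma\\P_\sigma^T&0\end{pmatrix},\qquad(P_\sigma)_{ee'}=\mathbf 1\{\sigma(e)=e'\}.$$
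Every polynomial $F$ satisfies the finite expansion
$$\mathbb E[F(Y)\mid\sigma]=\sum_{k\ge0}\frac1{2^kk!}\big\langle S_\sigma^{\otimes k},\,\mathbb E\nabla^{2k}F(W)\big\rangle.\tag{4}$$
Indeed, for $F(y)=e^{\langle t,y\rangle}$ both sides equal $\exp(\frac12|t|^2+\frac12t^TS_\sigma t)$. Comparing Taylor coefficients in $t$ gives (4) for each monomial.

Take $F=fg$, average over $\sigma$, and apply Cauchy–Schwarz to each term:
$$\big|\mathbb E'[(fg)(Y)]-\mathbb E[(fg)(W)]\big|\le\sum_{k\ge1}\frac1{2^kk!}\,\big|\mathbb E'S_\sigma^{\otimes k}\big|\cdot\big|\mathbb E\nabla^{2k}(fg)(W)\big|.\tag{5}$$

**Step 2: the permutation factor.** Let $\sigma'$ be an independent copy of $\sigma$ under $\mathbb E'$. Then $\tau=\sigma^{-1}\sigma'$ is uniform on the group $\Gamma$ of permutations fixing node $1$. If $\mathrm{fix}(\tau)$ is the number of edges fixed by $\tau$,
$$\big|\mathbb E'S_\sigma^{\otimes k}\big|^2=\mathbb E'\big[\langle S_\sigma,S_{\sigma'}\rangle^k\big]=(2r^2)^k\,\mathbb E'\big[\mathrm{fix}(\tau)^k\big].$$
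Burnside's lemma says that the mean number of fixed points of a finite group action equals its number of orbits. So the last expectation is the number of orbits of $\Gamma$ on $E^k$.

Given $(e_1,\dots,e_k)$, rename the nodes other than $1$ as $2,3,\dots$ in order of first appearance. After this renaming, $e_i\subset[2i+1]$ for every $i$. There are thus at most $\prod_{i\le k}\binom{2i+1}2\le3^k(k!)^2$ orbits, and
$$\big|\mathbb E'S_\sigma^{\otimes k}\big|\le(\sqrt6\,r)^k\,k!\,.\tag{6}$$

**Step 3: the polynomial factor.** Expand $f=\sum_\alpha c_\alpha h_\alpha$ in the orthonormal Hermite basis. The derivative $\partial_ih_\alpha$ is $\sqrt{\alpha_i}$ times the basis element in which $\alpha_i$ is lowered by one. Therefore
$$\mathbb E|\nabla f(W)|^2=\sum_\alpha c_\alpha^2\sum_i\alpha_i\le D\|f\|^2.$$
Iterating gives $\mathbb E|\nabla^if(W)|^2\le D^i\|f\|^2$, and likewise for $g$.

By the product rule, $\nabla^{2k}(fg)$ is a sum of $4^k$ tensors. Each is of the form $\nabla^if\otimes\nabla^{2k-i}g$, up to the order of its indices. By Cauchy–Schwarz, each has expected norm at most $D^k\|f\|\|g\|$ at $W$. Hence
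$$\big|\mathbb E\nabla^{2k}(fg)(W)\big|\le(4D)^k\,\|f\|\,\|g\|.\tag{7}$$

**Conclusion.** Insert (6) and (7) into (5). The factorials cancel, and $2\sqrt6\,Dr\le\varepsilon/2$. The right-hand side of (5) is therefore at most
$$\sum_{k\ge1}\big(2\sqrt6\,Dr\big)^k\,\|f\|\,\|g\|\le\frac{\varepsilon}{2-\varepsilon}\,\|f\|\,\|g\|\le\varepsilon\,\|f\|\,\|g\|.\qquad\square$$
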